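\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Solve}{\textsc{Solve}}

\begin{document}

\title{Exactly Faithful Distributed Algorithms for Parametric and Smooth Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Groves taxes remove the incentive to manipulate an algorithm that returns an exact optimum. Numerical methods return only an approximation, which led Tanaka, Farokhi and Langbort to introduce asymptotic incentive compatibility. We show that exact incentive compatibility can be attained under a polynomial deadline. Consider bounded Lipschitz convex costs on a cube in $\mathbb{R}^d$, with public, strictly feasible convex constraints. Suppose that the costs either depend Lipschitz continuously on $p$ bounded private parameters, or have bounded Lipschitz Hessians. We give a deterministic mechanism that is $\epsilon$-efficient and exactly incentive compatible in ex-post Nash equilibrium. It always stops after a number of steps polynomial in the number of agents, in $d$ and $p$, and in the logarithms of $1/\epsilon$ and of the assumed bounds. Its last round compares finitely many cost values exactly. The mechanism is specified by a public string of polynomial length, and all but an exponentially small fraction of strings work for every cost profile at once. The proof places tiny prices on a fine grid, so that exact minimization over the grid reduces to polynomially many approximate convex minimizations.
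\end{abstract}

\section{Introduction}

A leader has to select a decision $z\in\Z\subset\mathbb{R}^d$ on behalf of $N$ followers. Follower $i$ bears the cost $v_i(z;\theta_i)$, and only he knows his type $\theta_i\in\Theta_i$. The leader would like to attain
\begin{equation}\label{opt}
\OPT(\theta)=\min_{z\in\Z}\sum_{i=1}^N v_i(z;\theta_i).
\end{equation}
She runs an algorithm that queries the followers, and she charges taxes so that answering honestly is in their interest.

If the algorithm solves \eqref{opt} exactly, Groves taxes achieve this \cite{groves,parkes}. If it is only approximately optimal, they generally do not \cite{nisan}. Tanaka, Farokhi and Langbort \cite{tfl} observed that iterative methods for continuous problems fall into the second case, since they must be stopped. They proposed \emph{asymptotic incentive compatibility}, which asks that the gain from cheating vanish as the number of iterations grows. Later work on predictive control \cite{gupta}, consensus \cite{private} and distributed learning \cite{chen} also bounds this gain without eliminating it.

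Algorithmic mechanism design offers two ways to eliminate it. The first is to optimize exactly over a set of outcomes fixed in advance \cite{nisan}. This is tractable for linear programs \cite{lavi}, and on a grid for special structures such as separable costs with totally unimodular constraints \cite{hochbaum}. For general convex costs, exact minimization over a grid is NP-hard \cite{boas}. The second way is to randomize. Dughmi, Roughgarden and Yan \cite{dry} sample from a lottery defined by the exact solution of a convex program, and Dughmi and Roughgarden \cite{dr} perturb packing problems at random. These mechanisms are truthful in expectation and run in expected polynomial time.

We ask whether a deterministic algorithm with a polynomial deadline can be exactly faithful. Our contributions are the following.

\subsubsection{Exact incentive compatibility under a deadline}
Theorem~\ref{main} gives a positive answer for two classes of Lipschitz convex costs with known bounds. The first consists of parametric models, the setting of \cite{tfl}, with Lipschitz dependence on the parameters. No smoothness in $z$, strict convexity or separability is needed. The second consists of all costs with bounded Lipschitz Hessians, an infinite-dimensional class. The mechanism uses a public seed, drawn once, and ends with one round of exact comparisons. To our knowledge, no deterministic polynomial mechanism with these guarantees was known for either class.

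\subsubsection{Exact minimization on a priced grid}
Theorem~\ref{search} constructs arbitrarily small prices on a fine grid. For every function in a convex family of polynomial description length, a polynomial number of approximate minimizations then produces a short list containing all exact minimizers of cost plus price.

The closest earlier ideas come from multi-unit auctions. Dobzinski and Dughmi \cite{dd} favor quantities divisible by large powers of two. V\"ocking \cite{vocking} adds such a reward and independent noise to each bidder's valuation, and optimizes the perturbed separable objective exactly, with a guarantee on expected time. Our price for a single coordinate is of his form. The use of noise to separate near-optimal solutions goes back to the isolation lemma \cite{mvv}, and fixing one seed for all inputs follows Adleman \cite{adleman}. What is new is to price successive coordinates on separated scales, with noise that depends on all preceding coordinates. This handles non-separable costs. It also gives a tail bound strong enough to cover a continuum of types with one seed.

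Section~\ref{secex} gives two examples, and Section~\ref{secmodel} states the main theorem. Section~\ref{secgrid} develops the priced grid. Sections~\ref{secpar} and~\ref{secsmooth} treat parametric and smooth costs, and Section~\ref{secdisc} concludes.

\section{Motivating Examples}\label{secex}

Let $v_i=\frac12(z-\theta_i)^2$ for $i=1,2$, and let $\bar\theta$ be the mean type. Starting from zero, $m$ gradient steps of size $1/4$ give $z=(1-2^{-m})\bar\theta$. Under the Groves tax, the net cost of follower 1 is $(z-\bar\theta)^2$ plus a constant. By acting as the type $\theta_1+2\bar\theta/(2^m-1)$, he moves the outcome to $\bar\theta$ and gains $4^{-m}\bar\theta^2$. No finite $m$ is faithful.

Now suppose that the leader restricts the decision to a fine grid and minimizes exactly over it. This restores faithfulness, but refining the grid does not make the problem easier. If the social cost is the squared distance to the center of a grid cell, all $2^d$ corners are tied. For a general convex quadratic, choosing the best grid point is the closest vector problem. The prices below prevent large ties of this kind.

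\section{Indirect Mechanisms with a Deadline}\label{secmodel}

\subsection{Framework}

As in \cite{tfl}, a mechanism specifies a suggested program for each type of each follower, and a program for the leader. The leader ends by announcing a decision $z$ and taxes $\pi_1,\dots,\pi_N$. The net cost of follower $i$ is $v_i(z;\theta_i)+\pi_i$. He may run any program, and his answers need not be consistent with any type. Messages to and from the leader are delivered intact, and taxes are enforced.

\begin{definition}
A mechanism is \emph{incentive compatible} if, for every profile $\theta$, no follower can lower his net cost by deviating while the others run their suggested programs. It is \emph{$\epsilon$-efficient} if, for every $\theta$, the suggested programs lead to a decision $z\in\Z$ with $\sum_i v_i(z;\theta_i)\le\OPT(\theta)+\epsilon$.
\end{definition}

The first property is the exact ex-post notion of \cite[Def.~2]{tfl}. Let $Q=[0,1]^d$, and let $\Lambda\ge1$ be a known integer. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Logarithms are binary.

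\begin{assumption}\label{a1}
$\Z=\{z\in Q:g(z)\le0\}$ for a public function $g$, and a known point $z^\circ\in Q$ satisfies $g(z^\circ)\le-1/\Lambda$. On $Q$, the function $g$ and all costs $v_i(\cdot;\theta_i)$ are convex, bounded by $\Lambda$ in absolute value, and $\Lambda$-Lipschitz for the $\ell_1$ norm.
\end{assumption}

\begin{assumption}[Parametric costs]\label{a2}
$\Theta_i\subset[-\Lambda,\Lambda]^p$, and $|v_i(z;\theta_i)-v_i(z;\theta_i')|\le\Lambda\|\theta_i-\theta_i'\|_\infty$ for all $z\in Q$ and $\theta_i,\theta_i'\in\Theta_i$.
\end{assumption}

\begin{assumption}[Smooth costs]\label{a3}
Every cost is twice continuously differentiable on $Q$, with $\|\nabla^2v_i(z)\|\le\Lambda$ and $\|\nabla^2v_i(z)-\nabla^2v_i(z')\|\le\Lambda|z-z'|$. The sets $\Theta_i$ are otherwise arbitrary, and we put $p=0$.
\end{assumption}

One evaluation of $g$ or of a cost counts as one step. In the last round the followers report real cost values, as they do in \cite{tfl}, and the leader does arithmetic and comparisons on real values at unit cost. All earlier messages and computations are counted in bits.

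\subsection{Main result}

\begin{theorem}\label{main}
Suppose that Assumption~\ref{a1} holds together with Assumption~\ref{a2} or Assumption~\ref{a3}. Let $\epsilon\in(0,1)$ be a power of two and let $k\ge1$ be an integer. There is a family of deterministic mechanisms, indexed by a public binary seed, with the following properties.
\begin{enumerate}
\item[(i)] For every seed, and whatever the followers do, the mechanism selects a point of $\Z$. The seed length and the number of steps prescribed by the mechanism are bounded by a polynomial in $N,d,p,k$ and $\log(\Lambda/\epsilon)$.
\item[(ii)] For all but a fraction $2^{-k}$ of seeds, the mechanism is incentive compatible and $\epsilon$-efficient.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{secsmooth}.

\begin{remark}
A good seed works for all profiles simultaneously. The followers may know it, their types may be chosen adversarially after it is published, and it can be reused indefinitely.
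\end{remark}

\section{Exact Minimization on a Priced Grid}\label{secgrid}

In this section $F$ is a convex function on $Q$ that is $A$-Lipschitz for the $\ell_1$ norm, where $A\ge1$. We write $F^*=\min_QF$ and fix a resolution $\Gamma\le1/2$ that is a power of two.

\subsection{Prices}

Let $n$ be the least positive integer such that
\begin{equation}\label{defn}
2^n\ge 2Ad\,\beta^{2d}/\Gamma ,
\end{equation}
where $\beta$ is the least power of two with $\beta\ge80d(n+2)^3$. With $L=\log(A/\Gamma)$, taking logarithms in \eqref{defn} gives
\begin{equation}\label{size}
n=O(L+d\log(d+L)),\quad \log\beta=O(\log(d+L)).
\end{equation}
Define the scales
\[
\gamma_j=\Gamma\beta^{1-2j},\qquad \omega_j=\Gamma\beta^{-2j},\qquad \tau=\omega_d .
\]
Thus $\omega_j=\gamma_j/\beta$, $\gamma_{j+1}=\omega_j/\beta$ and $Ad\,2^{-n}\le\tau/2$.

Let $D$ be the set of multiples of $2^{-n}$ in $[0,1]$. The \emph{level} $\ell(t)$ of $t\in D$ is the least $m\ge0$ for which $2^mt$ is an integer. The price of $z\in D^d$ is $c(z)=\sum_{j=1}^dc_j(z_1,\dots,z_j)$, where
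\begin{equation}\label{price}
c_j(z_1,\dots,z_j)=\gamma_j\bigl(\ell(z_j)+h_j(z_1,\dots,z_j)\bigr).
\end{equation}

The noise $h_j$ is specified by the seed and an integer $B\ge1$. Embed $D^j$ in the field of order $2^{d(n+1)}$, which can be constructed deterministically in polynomial time \cite{shoup}. The seed lists the coefficients of $d$ polynomials of degree less than $2B$ over this field. To compute $h_j$, evaluate the $j$-th polynomial, read the first $\log\beta$ bits as an integer, and divide by $2\beta$.

For a uniform seed, $h_1,\dots,h_d$ are independent. By interpolation, the values of $h_j$ at any $2B$ distinct points are independent and uniform on $\{0,\frac1{2\beta},\dots,\frac{\beta-1}{2\beta}\}$.

For a function $f$ on $Q$ and a prefix $q\in[0,1]^j$, let $\varphi_f(q)$ be the minimum of $f$ over the points of $Q$ that begin with $q$. For $q\in D^{j-1}$ and $t\in D$, define the \emph{score}
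\[
s_f(q,t)=\varphi_f(q,t)+c_j(q,t).
\]
The function $t\mapsto\varphi_F(q,t)$ is convex on $[0,1]$.

The first lemma shows that later coordinates may be treated as continuous and unpriced, up to a small error.

\begin{lemma}\label{complete}
Let $q\in D^j$ with $0\le j\le d$. The minimum of $F+\sum_{l>j}c_l$ over the points of $D^d$ that begin with $q$ lies in $[\varphi_F(q),\varphi_F(q)+\omega_j]$.
\end{lemma}
\begin{proof}
The lower bound holds because prices are nonnegative. For the upper bound, round a continuous minimizer to the grid. This raises $F$ by at most $Ad\,2^{-n}\le\omega_j/2$. The remaining prices total at most $\sum_{l>j}(n+1)\gamma_l\le2(n+1)\omega_j/\beta\le\omega_j/2$.
\end{proof}

The second lemma shows that few values of the next coordinate can compete. For $t_0\in[0,1]$, put
\[
C(t_0)=\{0,1\}\cup\{t\in D:|t-t_0|<2^{-\ell(t)}\}.
\]
Points of a given level $m\ge1$ are $2^{1-m}$ apart, so $C(t_0)$ has at most $n+2$ elements.

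\begin{lemma}\label{cand}
Let $\psi$ be quasi-convex on $[0,1]$, and let $\psi(t_0)\le\inf\psi+\tau$. Fix $q\in D^{j-1}$ and put $s(t)=\psi(t)+c_j(q,t)$. Every $t\in D$ with $s(t)\le\min_Ds+7\omega_j$ belongs to $C(t_0)$.
\end{lemma}
\begin{proof}
Let $t\notin C(t_0)$ have level $m\ge1$. Move $t$ by $2^{-m}$ toward $t_0$. The resulting point $t'$ lies between $t$ and $t_0$ and has level at most $m-1$. Quasi-convexity gives $\psi(t')\le\max\{\psi(t),\psi(t_0)\}\le\psi(t)+\tau$. Since $0\le h_j<1/2$,
\[
s(t')\le s(t)+\tau-\gamma_j/2<s(t)-7\omega_j. \qedhere
\]
\end{proof}

\subsection{Algorithm}

Algorithm~\ref{alg1} accesses $F$ only through a routine $\Solve(q)$. This returns a point $x(q)\in Q$ beginning with $q$, and a number $e(q)$, such that
\begin{equation}\label{solve}
F(x(q))\le\varphi_F(q)+\tau,\qquad |e(q)-\varphi_F(q)|\le\tau .
\end{equation}
Put $W=dB(n+2)$. The algorithm makes at most $1+dW(n+2)$ calls, in $d+1$ parallel phases.

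\begin{algorithm}[t]
\caption{Search on the priced grid.}\label{alg1}
\begin{algorithmic}[1]
\STATE Let $T_0$ contain only the empty prefix, and call $\Solve$ on it;
\FOR{$j=1,\dots,d$}
\STATE Set $T_j=\emptyset$;
\FOR{$q\in T_{j-1}$}
\STATE For each $t\in C(x_j(q))$, call $\Solve(q,t)$ and set $\hat s(t)=e(q,t)+c_j(q,t)$;
\STATE Add to $T_j$ each $(q,t)$ with $\hat s(t)\le\min\hat s+3\omega_j$;
\ENDFOR
\STATE If $|T_j|>W$, truncate $T_j$ to its first $W$ elements;
\ENDFOR
\STATE Return $T_d$.
\end{algorithmic}
\end{algorithm}

Only the near-optimal part of $F$ affects which prefixes are kept. We therefore measure a family of functions through
\[
\bar F=\min\{F-F^*,\Gamma\}.
\]

\begin{definition}
A family $\mathcal F$ has \emph{description length} at most $P$ if it can be partitioned into at most $2^P$ cells such that $\sup_Q|\bar F-\bar G|\le\tau$ whenever $F$ and $G$ lie in the same cell.
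\end{definition}

The numbers $n$, $\beta$ and $\tau$ do not depend on $B$, so $B$ can be chosen after $P$.

\begin{theorem}\label{search}
Let $\mathcal F$ be a family of convex $A$-Lipschitz functions on $Q$ with description length at most $P$. Let $B\ge P+k+\log d$. For all but a fraction $2^{-k}$ of seeds, the following holds for every $F\in\mathcal F$ and all answers satisfying \eqref{solve}. Algorithm~\ref{alg1} never truncates, and $T_d$ contains every minimizer of $F+c$ over $D^d$. Each such minimizer $z$ satisfies $F(z)\le F^*+\Gamma$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appsearch}.
\end{proof}

The idea is that a prefix has two surviving extensions only when two scores nearly coincide. Each prefix receives fresh noise, so $B$ such coincidences at one depth have probability at most $2^{-B}$. A family with $2^P$ cells is too small to arrange that many.

\section{Faithful Implementation for Parametric Costs}\label{secpar}

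\subsection{Algorithm}

We first absorb the constraints into a public cost. Put
\[
\mu=\frac{\epsilon}{4d},\qquad \eta=\frac{\epsilon}{4N\Lambda^2d},\qquad K=\frac{N\Lambda d+1}{\eta},
\]
and define
\begin{gather*}
v_0(z)=\mu|z|^2+K\max\{g(z)+\eta,0\},\\
V_\theta=\sum_{i=1}^Nv_i(\cdot;\theta_i),\qquad F_\theta=v_0+V_\theta .
\end{gather*}
Under Assumption~\ref{a1}, $F_\theta$ is convex and $A$-Lipschitz with $A=N\Lambda+K\Lambda+1$. Note that $A\ge4N^2\Lambda^2$ and $\log A=O(\log(N\Lambda d/\epsilon))$.

\begin{lemma}\label{penalty}
If $z\in Q$ and $F_\theta(z)\le F_\theta^*+\epsilon/2$, then $z\in\Z$ and $V_\theta(z)\le\OPT(\theta)+\epsilon$.
\end{lemma}
\begin{proof}
Move a solution of \eqref{opt} a fraction $\eta\Lambda$ of the way toward $z^\circ$. At the new point $g\le-\eta$, and $V_\theta$ has increased by at most $N\Lambda^2d\eta=\epsilon/4$. Since $\mu|z|^2\le\epsilon/4$ on $Q$, we get $F_\theta^*\le\OPT+\epsilon/2$. A point as in the statement therefore satisfies $V_\theta(z)\le F_\theta(z)\le\OPT+\epsilon$. If $g(z)>0$, then $F_\theta(z)>\OPT-N\Lambda d+K\eta=\OPT+1$, a contradiction.
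\end{proof}

Fix $\Gamma\le\epsilon/2$, and let $z^\flat$ be a grid point nearest to $z^\circ$. It lies in $\Z$, because $\Lambda^2d\,2^{-n}\le Ad\,2^{-n}\le1$.

Any distributed method that satisfies \eqref{solve} can serve as $\Solve$. For a polynomial bound we use the following case of \cite[Thm.~4.3.13]{gls}. Suppose that a convex $f:\mathbb R^m\to\mathbb R$ is given by an oracle that evaluates it to any requested precision. For rational $\nu>0$, a deterministic oracle-polynomial algorithm finds $y$ within $\nu$ of $[0,1]^m$ such that $f(y)\le f(x)+\nu$ for all $x\in[\nu,1-\nu]^m$.

Let $\Pi$ be the projection onto $Q$. The function
\[
F(\Pi z)+A\|z-\Pi z\|_1=\min_{y\in Q}\bigl(F(y)+A\|z-y\|_1\bigr)
\]
is a convex extension of $F$ to $\mathbb R^d$. Apply the cited algorithm to it with the prefix $q$ fixed and $\nu=\tau/(2Ad+2)$, and project the result onto $Q$. This gives $F(x(q))\le\varphi_F(q)+\tau/2$. One more evaluation to precision $\tau/2$ gives $e(q)$.

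Each evaluation of $F_\theta$ requires one rounded cost report from each follower. The leader replaces missing or malformed reports by zero. She stops each call at the polynomial time bound valid for honest reports, and substitutes a default answer if necessary. The resulting mechanism is Algorithm~\ref{alg2}, in which (L) and (F) mark the steps of the leader and the followers.

\begin{algorithm}[t]
\caption{Exactly faithful mechanism.}\label{alg2}
\begin{algorithmic}[1]
\STATE (L) Publish the parameters and the seed;
\STATE (L, F) Run Algorithm~\ref{alg1} on $F_\theta$;
\STATE (L) Broadcast $Y=(T_d\cap\Z)\cup\{z^\flat\}$;
\STATE (F) Report $\hat v_i(y)=v_i(y;\theta_i)$ for every $y\in Y$;
\STATE (L) Select the first $z\in Y$ that minimizes $v_0+c+\sum_{i\ge1}\hat v_i$;
\STATE (L) Charge $\pi_i=v_0(z)+c(z)+\sum_{l\ge1,\,l\ne i}\hat v_l(z)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{faithful}
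Suppose that Assumption~\ref{a1} holds and that the seed satisfies the conclusion of Theorem~\ref{search} for the family $\{F_\theta\}$. Then Algorithm~\ref{alg2} is incentive compatible and $\epsilon$-efficient.
\end{proposition}
\begin{proof}
Suppose first that everyone follows the algorithm. By Theorem~\ref{search} and Lemma~\ref{penalty}, all minimizers of $F_\theta+c$ over $D^d$ lie in $Y$ and have social cost at most $\OPT(\theta)+\epsilon$. The leader selects one of them.

Now let follower $i$ run an arbitrary program while the others comply. The outcome is still some $z\in D^d$, and the final reports of the others are correct. His net cost is therefore $F_\theta(z)+c(z)$. By complying he attains the minimum of this expression over $D^d$.
\end{proof}

The second paragraph is the indirect Groves argument of \cite{parkes,tfl}, with the leader acting as an additional agent of cost $v_0+c$.

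\subsection{Description length of a parametric model}

\begin{proposition}\label{par}
Under Assumptions~\ref{a1} and~\ref{a2}, the family $\{F_\theta\}$ has description length at most $Npn$.
\end{proposition}
\begin{proof}
Divide the range of each of the $Np$ parameters into intervals of length at most $\tau/(2N\Lambda)$. Since $4N\Lambda^2/\tau\le A/\tau\le2^n$, at most $2^n$ intervals are needed for each. Two profiles in the same cell satisfy $|F_\theta-F_{\theta'}|\le\tau/2$ on $Q$. Their minima also differ by at most $\tau/2$, so $|\bar F_\theta-\bar F_{\theta'}|\le\tau$.
\end{proof}

\begin{remark}
The followers could instead submit $\theta_i$ and let the leader simulate Algorithm~\ref{alg2}. For a good seed, Proposition~\ref{faithful} then makes truthful reporting a dominant strategy. If the types are rational, and $g$ and the costs have rational values computable in polynomial time at rational arguments, this direct mechanism runs in polynomial time on a Turing machine given the seed.
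\end{remark}

\section{Faithful Implementation for Smooth Costs}\label{secsmooth}

Smooth costs have no finite parametrization. Near the optimum, however, they are described accurately by $O(d^2)$ numbers.

\begin{proposition}\label{smooth}
Suppose that Assumptions~\ref{a1} and~\ref{a3} hold, and that
\begin{equation}\label{fine}
12N\Lambda(\Gamma/\mu)^{3/2}\le\tau .
\end{equation}
Then the family $\{F_\theta\}$ has description length at most $3d^2(n+2)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{appsmooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Under Assumption~\ref{a2}, take $\Gamma=\epsilon/2$ and $P=Npn$.

Under Assumption~\ref{a3}, take $P=3d^2(n+2)$, and let $\Gamma\le\epsilon/2$ be the largest power of two satisfying \eqref{fine}. That condition is equivalent to
\[
\tfrac12\log(1/\Gamma)\ge2d\log\beta+\log\bigl(12N\Lambda\mu^{-3/2}\bigr).
\]
By \eqref{size}, it holds for some $\log(1/\Gamma)=O(L_0+d\log(d+L_0))$, where $L_0=\log(N\Lambda d/\epsilon)$.

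In both cases put $B=P+k+\lceil\log d\rceil$. Then $n$, $\log(1/\tau)$, $B$, $W$ and the seed length $2Bd^2(n+1)$ are polynomially bounded. The truncation and the time limit on $\Solve$ enforce a polynomial deadline for all messages. The set $Y$ is nonempty and contained in $\Z$. This proves (i).

Propositions~\ref{par} and~\ref{smooth} verify the hypothesis of Theorem~\ref{search}. Proposition~\ref{faithful} then gives (ii).
\end{proof}

\begin{remark}[Individual rationality and budget balance]
Let $F_{-i}=F_\theta-v_i$. The lemmas and description length bounds above also apply to $F_{-i}$. After increasing $k$ by $\lceil\log(N+1)\rceil$, one seed serves all $N+1$ families. The leader can then compute $m_i=\min_{D^d}(F_{-i}+c)$ without consulting follower $i$, and subtract it from $\pi_i$, as in the pivot rule \cite{clarke}. Incentives are unchanged. Under compliance every tax is nonnegative, so there is no deficit. The net cost of follower $i$ is at most $\max_{\Z}v_i$, so participation is individually rational when costs are nonpositive.
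\end{remark}

\section{Discussion and Conclusions}\label{secdisc}

For the two classes considered here, finite termination does not force any weakening of incentive compatibility. The approximation error can be charged entirely to efficiency, with polynomial overhead.

The result has three limitations. First, the deterministic mechanism is non-uniform. A random seed is good with overwhelming probability, but we give no efficient way to certify one. Second, the constraints must be public and the bound $\Lambda$ known, although only $\log\Lambda$ affects the deadline. Third, Theorem~\ref{main} makes no claim about costs that are neither parametric nor smooth.

For such costs a weaker statement follows from the same proof. Without truncation, Algorithm~\ref{alg2} is incentive compatible for every seed under Assumption~\ref{a1} alone, since Step 3 of Appendix~\ref{appsearch} does not use randomness. For each fixed profile, Theorem~\ref{search} with $P=0$ shows that honest play exceeds the polynomial deadline with probability at most $2^{-k}$.

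An explicit construction of the prices would be the most valuable next step. For practical use, one would also like to reduce the precision required of $\Solve$, which is currently of order $d\log\beta$ bits beyond the target accuracy.

\appendix

\subsection{Proof of Theorem~\ref{search}}\label{appsearch}

\underline{Step 1: Reference trees are narrow.}
Choose one function $G$ from each cell of $\mathcal F$. Its \emph{reference tree} has the empty prefix as its root. The children of a node $q\in D^{j-1}$ are the prefixes $(q,t)\in D^j$ with
\begin{equation}\label{ref}
s_{\bar G}(q,t)\le\min_{t'\in D}s_{\bar G}(q,t')+7\omega_j .
\end{equation}
The function
\[
t\mapsto\varphi_{\bar G}(q,t)=\min\{\varphi_G(q,t)-G^*,\Gamma\}
\]
is continuous and quasi-convex. Fix a minimizer $t_q$, independently of the seed. By Lemma~\ref{cand}, every child has $t\in C(t_q)$. Thus each node of depth less than $d$ has between $1$ and $n+2$ children.

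Call stage $j$ \emph{crowded} if at least $B$ nodes of depth $j-1$ have more than one child. If none of the stages $1,\dots,j$ is crowded, the number of nodes at depth $j$ is at most
\[
1+j(B-1)(n+1)\le W .
\]

Condition on $h_1,\dots,h_{j-1}$, and suppose that no stage before $j$ is crowded. The nodes of depth $j-1$ are then fixed, and there are at most $W$ of them. If stage $j$ is crowded, there are $B$ distinct nodes $q$, each with distinct $t,t'\in C(t_q)$, such that
\[
|s_{\bar G}(q,t)-s_{\bar G}(q,t')|\le7\omega_j .
\]
For a fixed triple $(q,t,t')$, this confines $h_j(q,t)-h_j(q,t')$ to a fixed interval of length $14/\beta$. The interval contains at most $29$ multiples of $1/(2\beta)$, so the event has probability at most $29/\beta$.

For $B$ distinct nodes, the $2B$ arguments of $h_j$ are distinct, so these events are independent. A union bound over nodes and pairs bounds the conditional probability that stage $j$ is crowded by
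\[
\binom WB\left(\binom{n+2}2\frac{29}\beta\right)^{\!B}
\le\left(\frac{40d(n+2)^3}{\beta}\right)^{\!B}\le2^{-B}.
\]
Here we used $\binom WB\le(\mathrm eW/B)^B$ and $29\mathrm e/2<40$.

Now sum over the first crowded stage and over the cells. Except with probability $2^Pd\,2^{-B}\le2^{-k}$, every reference tree has at most $W$ nodes at each depth. Fix a seed with this property.

\underline{Step 2: The search stays in a reference tree.}
Let $F\in\mathcal F$, and let $G$ represent its cell. Consider $q\in T_{j-1}$, and write $s(t)=s_F(q,t)$. By \eqref{solve},
\[
\varphi_F(q,x_j(q))\le F(x(q))\le\varphi_F(q)+\tau .
\]
Lemma~\ref{cand} therefore applies with $t_0=x_j(q)$. In particular, $C(x_j(q))$ contains a minimizer of $s$ over $D$. Since $|\hat s-s|\le\tau\le\omega_j$, every retained $t$ satisfies
\begin{equation}\label{kept}
s(t)\le\min_Ds+5\omega_j .
\end{equation}

Rounding the $j$-th coordinate of a continuous minimizer gives $\min_Ds\le\varphi_F(q)+\omega_j+(n+1)\gamma_j$. Hence a retained $t$ has
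\[
\varphi_F(q,t)\le s(t)\le\varphi_F(q)+(n+2)\gamma_j .
\]
Applying this along the path from the root yields
\begin{equation}\label{low}
s(t)-F^*\le(n+2)\sum_{l\le j}\gamma_l\le\frac{2(n+2)\Gamma}{\beta}\le\Gamma .
\end{equation}
It follows that $s_{\bar F}(q,t)=s(t)-F^*\le\Gamma$. For any $t'\in D$, either $s_{\bar F}(q,t')=s(t')-F^*$ or $s_{\bar F}(q,t')\ge\Gamma$. In both cases, \eqref{kept} and \eqref{low} give
\[
s_{\bar F}(q,t)\le s_{\bar F}(q,t')+5\omega_j .
\]
Finally, $|\bar F-\bar G|\le\tau$ implies $|s_{\bar F}-s_{\bar G}|\le\omega_j$. Thus $t$ satisfies \eqref{ref}.

By induction, every prefix added to $T_j$ is a node of the reference tree of $G$. There are at most $W$ of these, so no truncation occurs.

\underline{Step 3: Exact minimizers survive.}
Let $z$ minimize $F+c$ over $D^d$. Assume inductively that $q=(z_1,\dots,z_{j-1})\in T_{j-1}$, and again write $s(t)=s_F(q,t)$.

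For $t\in D$, compare $z$ with the best grid point beginning with $(q,t)$. The first $j-1$ prices agree, so Lemma~\ref{complete} gives
\[
s(z_j)\le s(t)+\omega_j\qquad\text{for all }t\in D .
\]
By Lemma~\ref{cand}, $z_j\in C(x_j(q))$. Moreover,
\[
\hat s(z_j)\le\min\hat s+\omega_j+2\tau\le\min\hat s+3\omega_j .
\]
So $(q,z_j)$ is retained, and by induction $z\in T_d$.

Lemma~\ref{complete} with $j=0$ gives $F(z)\le F(z)+c(z)\le F^*+\Gamma$. \qed

\subsection{Proof of Proposition~\ref{smooth}}\label{appsmooth}

Put $\rho=\sqrt{\Gamma/\mu}$ and $\xi=\tau/(12N\Lambda)$. Then $\xi\le\Gamma\le\rho$, and \eqref{fine} implies $2\rho\le1$. Since $F_\theta-\mu|z|^2$ is convex, $F_\theta$ has a unique minimizer $z_\theta$ on $Q$, and
\begin{equation}\label{growth}
F_\theta(z)-F_\theta^*\ge\mu|z-z_\theta|^2\qquad(z\in Q).
\end{equation}

Record the entries of $z_\theta$, $\nabla V_\theta(z_\theta)$ and $\nabla^2V_\theta(z_\theta)$. These are at most $3d^2$ numbers in $[-N\Lambda,N\Lambda]$. Divide this interval into pieces of length at most $\xi/d$. The number of pieces needed is
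\[
\lceil24N^2\Lambda^2d/\tau\rceil\le\lceil6Ad/\tau\rceil\le2^{n+2}.
\]
This partitions the profiles into at most $2^{3d^2(n+2)}$ cells.

Let $\theta$ and $\theta'$ lie in the same cell. Their recorded points, gradients and Hessians each differ by at most $\xi$ in norm. The difference $\Delta=F_\theta-F_{\theta'}=V_\theta-V_{\theta'}$ has a $2N\Lambda$-Lipschitz Hessian. Both $\nabla V_{\theta'}$ and $\nabla^2V_{\theta'}$ are $N\Lambda$-Lipschitz, so
\[
|\nabla\Delta(z_\theta)|\le2N\Lambda\xi,\qquad\|\nabla^2\Delta(z_\theta)\|\le2N\Lambda\xi .
\]

Let $U=\{z\in Q:|z-z_\theta|\le2\rho\}$. For $z\in U$, Taylor's theorem and \eqref{fine} give
\[
|\Delta(z)-\Delta(z_\theta)|\le3N\Lambda\xi+\tfrac83N\Lambda\rho^3\le\tau/2 .
\]
Both minimizers lie in $U$, and therefore $|F_\theta^*-F_{\theta'}^*-\Delta(z_\theta)|\le\tau/2$. Consequently $F_\theta-F_\theta^*$ and $F_{\theta'}-F_{\theta'}^*$ differ by at most $\tau$ on $U$. The same then holds for $\bar F_\theta$ and $\bar F_{\theta'}$.

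A point of $Q\setminus U$ is at distance at least $\rho$ from both minimizers. By \eqref{growth}, $\bar F_\theta=\bar F_{\theta'}=\Gamma$ there. Hence $\sup_Q|\bar F_\theta-\bar F_{\theta'}|\le\tau$. \qed

\begin{thebibliography}{99}

\bibitem{groves} T. Groves, ``Incentives in teams,'' \emph{Econometrica}, vol.~41, 1973.

\bibitem{parkes} D. C. Parkes and J. Shneidman, ``Distributed implementations of Vickrey--Clarke--Groves mechanisms,'' in \emph{Proc. AAMAS}, 2004.

\bibitem{nisan} N. Nisan and A. Ronen, ``Computationally feasible VCG mechanisms,'' \emph{J. Artificial Intelligence Research}, vol.~29, 2007.

\bibitem{tfl} T. Tanaka, F. Farokhi, and C. Langbort, ``Faithful implementations of distributed algorithms and control laws,'' arXiv:1309.4372, 2013.

\bibitem{gupta} T. Tanaka and V. Gupta, ``Incentivizing truth-telling in MPC-based load frequency control,'' arXiv:1608.04763, 2016.

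\bibitem{private} ``Faithful and privacy-preserving implementation of average consensus,'' arXiv:2503.09381, 2025.

\bibitem{chen} Z. Chen and Y. Wang, ``Gradient manipulation in distributed stochastic gradient descent with strategic agents: Truthful incentives with convergence guarantees,'' arXiv:2603.27962, 2026.

\bibitem{lavi} R. Lavi and C. Swamy, ``Truthful and near-optimal mechanism design via linear programming,'' \emph{J. ACM}, vol.~58, 2011.

\bibitem{hochbaum} D. S. Hochbaum and J. G. Shanthikumar, ``Convex separable optimization is not much harder than linear optimization,'' \emph{J. ACM}, vol.~37, 1990.

\bibitem{boas} P. van Emde Boas, ``Another NP-complete partition problem and the complexity of computing short vectors in a lattice,'' Tech. Rep. 81-04, Univ. of Amsterdam, 1981.

\bibitem{dry} S. Dughmi, T. Roughgarden, and Q. Yan, ``From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions,'' in \emph{Proc. STOC}, 2011.

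\bibitem{dr} S. Dughmi and T. Roughgarden, ``Black-box randomized reductions in algorithmic mechanism design,'' \emph{SIAM J. Computing}, vol.~43, 2014.

\bibitem{dd} S. Dobzinski and S. Dughmi, ``On the power of randomization in algorithmic mechanism design,'' \emph{SIAM J. Computing}, vol.~42, 2013.

\bibitem{vocking} B. V\"ocking, ``A universally-truthful approximation scheme for multi-unit auctions,'' in \emph{Proc. SODA}, 2012.

\bibitem{mvv} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol.~7, 1987.

\bibitem{adleman} L. Adleman, ``Two theorems on random polynomial time,'' in \emph{Proc. FOCS}, 1978.

\bibitem{shoup} V. Shoup, ``New algorithms for finding irreducible polynomials over finite fields,'' \emph{Mathematics of Computation}, vol.~54, 1990.

\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

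\bibitem{clarke} E. H. Clarke, ``Multipart pricing of public goods,'' \emph{Public Choice}, vol.~11, 1971.

\end{thebibliography}
\end{document}
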